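# Exact Distribution-Invariant Differential Privacy with Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A privatized record is most useful when it follows the population distribution and still resembles the record it replaces. For an unknown distribution, Bi and Shen gave a differentially private mechanism that preserves the distribution in the limit of a large hold-out sample. We achieve exact preservation at every hold-out size $m$, for every distribution, with exactly independent released records whenever at most $m$ are released. For any bounded loss, the distortion of each record exceeds the best value attainable with the distribution known by $O(\sinh(\varepsilon/2)/\sqrt m)$, where $\varepsilon$ is the privacy factor. The bound involves neither dimension nor smoothness, and it is minimax optimal in both $m$ and $\varepsilon$. Exact preservation necessarily discloses hold-out values. We therefore also give a version that is private for the hold-out sample too, preserves every distribution asymptotically, and has asymptotically optimal distortion for Lipschitz losses.

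Key words: Distribution preservation, hold-out sample, minimax rate, private matching, record-level utility.

## 1 INTRODUCTION

Statistical agencies, hospitals and online platforms increasingly share individual-level data, with differential privacy (Dwork et al., 2006) as the formal safeguard. Users want two things from a shared file. It should have the distribution of the original, so that standard procedures remain valid. Each row should also carry information about its owner, so that the file can be joined with other sources or used for personalization.

Bi and Shen (2023) pursue both goals with distribution-invariant privatization (DIP). DIP applies conditional probability integral transforms, adds Laplace noise, and transforms back. If the population distribution $F$ is known, the output follows $F$ exactly. If it is unknown, they estimate it from a hold-out sample of size $m$. Their main result, Theorem 2 of that paper, gives privacy for the remaining records and convergence of the output distribution to $F$ as $m\to\infty$. It does not bound the distance between a record and its replacement, and its privacy guarantee does not cover the hold-out sample.

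Related work falls into two groups. The first designs a channel for a given distribution. It includes invariant post-randomization (Gouweleeuw et al., 1998), minimax private channels that fix a known discrete prior (Zamanlooy et al., 2025), and private sampling under Wasserstein loss (Takakura et al., 2026). The second starts from a sample. Swapping and shuffling preserve marginals by permuting values (Dalenius and Reiss, 1982; Muralidhar and Sarathy, 2006), and swapping can be private subject to its invariants (Bailie et al., 2025). Shen and Tian (2025) add noise inside a fitted generative model. Private samplers and synthesizers (Raskhodnikova et al., 2021; He et al., 2023; Cheu and Nayak, 2024) protect every record, but their rows belong to no individual. To our knowledge, no earlier result combines exact invariance for an unknown distribution with optimal record-level distortion.

Exact invariance alone is easy, since one may hand out hold-out records at random. The challenge is to give each individual a record that is as close as privacy allows. The best channel depends on $F$, and estimating $F$ suffers from the curse of dimensionality.

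We introduce exactly invariant privatization (EIP), which does not estimate $F$. In the privacy model of Bi and Shen, EIP turns their asymptotic conclusion into a finite-sample identity. It also approaches the optimal distortion at a dimension-free rate (Theorem 2), and that rate cannot be improved (Theorem 3). A second version extends privacy to the hold-out sample (Theorem 4 and Corollary 1).

Several ingredients are borrowed. Shah et al. (2022) simulate a given private channel by choosing among random candidates, and they threshold the weights to retain pure privacy. Our restriction step extends that device. Our learning step is stochastic mirror descent for saddle points (Nemirovski et al., 2009), applied to channels of the staircase type studied by Kairouz et al. (2016). It is related to stochastic optimal transport (Genevay et al., 2016), and dimension-free rates are known for entropic transport (Rigollet and Stromme, 2022). Keeping unused items uniformly distributed and relearning at geometric times come from online allocation (Gupta et al., 2019; Agrawal et al., 2014). Our private learner follows the small-database argument of Blum et al. (2013).

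## 2 RESULTS

### 2.1 Overview of the Proposed Method

EIP has three steps. First, part of the hold-out sample becomes a *pool* of replacement records. Second, another part is used to learn a private rule for choosing from the pool. The rule favors pool records close to its input, while learned prices keep the demand for pool records nearly equal. Third, individuals choose in random order and without replacement. The rule is relearned whenever the pool has halved.

Each record influences only one private choice directly, which gives privacy. The assignment is a uniformly random permutation of the pool, which gives exact invariance. Most of the work lies in bounding the distortion.

Let $c$ be a loss with values in $[0,1]$. Let $D(F)$ be the least expected loss of a private, invariant mechanism that knows $F$. For a record $Z_i$ and its replacement $\tilde Z_i$, we prove
$$
D(F)\le E\,c(Z_i,\tilde Z_i)\le D(F)+\frac{C\sigma}{\sqrt m},\qquad \sigma=e^{\varepsilon/2}-e^{-\varepsilon/2},
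$$
with an absolute constant $C$. The table compares the guarantees when $n$ records are released.

| | DIP | EIP | EIP, protected hold-out |
|---|---|---|---|
| Records covered by privacy | $n$ | $n$ | $n+m$ |
| Law of a released record | tends to $F$ | equals $F$ | tends to $F$ |
| Distortion | no guarantee | $D(F)+O(\sigma/\sqrt m)$ | tends to $D(F)$ |

### 2.2 Two Examples

The calculations for both examples are in Appendix S2.

*One binary variable.* Take a fair bit and the misclassification loss. Even with $F$ known, DIP changes the bit with probability $(1-e^{-\varepsilon/2})/\varepsilon$. EIP approaches $D(F)=1/(1+e^\varepsilon)$. At $\varepsilon=4$, these values are $0.216$ and $0.018$.

*Many binary variables.* Take $p$ independent fair bits, and let the loss be the fraction changed. Ignoring the input gives loss $1/2$. DIP improves on this by at most $\varepsilon/(4p)$, whatever the hold-out size. EIP improves on it by at least
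$$
\tanh(\varepsilon/2)/\sqrt{12p}-C\sigma/\sqrt m .
$$
For $\varepsilon\le1$ and $m$ a large constant multiple of $p$, the improvement of EIP is larger by a factor of order $\sqrt p$.

## 3 DISCUSSION

When $n\le m$, every statistic computed from the EIP release has exactly its original sampling distribution. Tests keep their level and power, and confidence sets keep their coverage. The worst-case price of not knowing $F$ is an extra distortion of order $\min\{1,\sigma/\sqrt m\}$.

Exact EIP releases hold-out values, so it is meant for a public hold-out sample, one of the two settings of Bi and Shen. Lemma 2 shows that every exactly invariant private mechanism releases such values. For a confidential hold-out sample, Theorem 4 should be used.

Our constants are large, and we report no numerical experiments. The learner in Theorem 4 is computationally inefficient, and we do not claim that its rate is optimal. Finding the optimal rate with a protected hold-out sample remains open.

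## 4 METHODS

### 4.1 Differential Privacy

Records lie in a standard Borel space $\mathcal Z$ with at least two points. This covers continuous, discrete, mixed and infinite-dimensional data. The to-be-privatized records $Z_1,\dots,Z_n$ and the hold-out records $Y_1,\dots,Y_m$ are i.i.d. from $F$. A mechanism is a Markov kernel $\mathfrak m(\cdot\mid\mathbf z,\mathbf y)$ with output $(\tilde Z_1,\dots,\tilde Z_n)\in\mathcal Z^n$. Throughout, $\varepsilon>0$ and
$$
a=e^\varepsilon,\qquad \sigma=\frac{a-1}{\sqrt a},\qquad \tau=\frac{a-1}{a+1}.
$$

**Definition 1.** A mechanism is *$\varepsilon$-differentially private* if $\mathfrak m(B\mid\mathbf z,\mathbf y)\le a\,\mathfrak m(B\mid\mathbf z',\mathbf y)$ for all measurable $B$, all $\mathbf y$, and all $\mathbf z,\mathbf z'$ differing in one entry. It is *fully* $\varepsilon$-differentially private if the same bound also holds when one entry of $\mathbf y$ is changed instead.

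The first property is the one established for DIP. A *channel* is a Markov kernel $K$ acting on one record. It is *$\varepsilon$-private* if $K(x,B)\le aK(x',B)$ for all $x,x',B$. We write $FK$ for its output distribution under input distribution $F$. For a measurable loss $c:\mathcal Z^2\to[0,1]$, define
$$
D(F)=\inf\Big\{\iint c(x,y)K(x,dy)F(dx):\ K\text{ is }\varepsilon\text{-private},\ FK=F\Big\}.\tag{1}
$$

### 4.2 Implications of Differential Privacy

The first lemma justifies (1) as the benchmark.

**Lemma 1.** *If an $\varepsilon$-differentially private mechanism, possibly depending on $F$, has $\tilde Z_i\sim F$, then $E\,c(Z_i,\tilde Z_i)\ge D(F)$.*

The second shows that exact invariance dictates the form of the mechanism.

**Lemma 2.** *Let $I\subset\{1,\dots,n\}$ be nonempty. Suppose one $\varepsilon$-differentially private mechanism makes $(\tilde Z_i)_{i\in I}$ i.i.d. from $F$ for every finitely supported $F$. Then, for every input $(\mathbf z,\mathbf y)$, these outputs almost surely form a sub-multiset of $\mathbf y$. In particular, $|I|\le m$, and the mechanism is not fully differentially private at any finite level.*

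### 4.3 Theoretical Justification

Lemma 2 leads to a matching problem. For a fixed pool $y_1,\dots,y_M$, let
$$
V=\inf_K\int\sum_{j=1}^M c(x,y_j)K(x,j)\,F(dx),\tag{2}
$$
where $K$ ranges over the $\varepsilon$-private channels into $\{1,\dots,M\}$ for which $FK$ is uniform. Such a channel uses the pool evenly on average. Algorithm 1 uses each pool record exactly once, without knowing $F$.

**Algorithm 1 (private matching).** The arguments are a pool of size $M$, a list of $M$ inputs, and $M-1$ training records.

1. Put the inputs in uniformly random order, and set $R=\{1,\dots,M\}$.
2. While $|R|\ge2$, perform the following *stage*, with $q=\lfloor|R|/2\rfloor$ fixed at its start.
   - Learn a rule on $R$ from $q$ unused training records (Appendix S1.2).
   - For each of the next $q$ inputs $x$, draw an index from the restriction $K_R(x,\cdot)$ of that rule to the current $R$ (Appendix S1.1). Assign the index to the input and delete it from $R$.
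3. Assign the last index to the last input. Return the permutation $\pi$, where $\pi(i)$ is the index assigned to input $i$.

**Theorem 1.** *For every pool, Algorithm 1 has the following properties.*

*(i) For all training records, $\pi$ is $\varepsilon$-differentially private in the inputs.*

*(ii) For all fixed training records and i.i.d. inputs, $\pi$ is uniformly distributed.*

*(iii) If the inputs $Z_1,\dots,Z_M$ and the training records are i.i.d. from $F$, then $E\,c(Z_i,y_{\pi(i)})\le V+C_0\sigma/\sqrt M$ for each $i$, where $C_0$ is an absolute constant.*

A random pool is nearly as good as the whole population.

**Lemma 3.** *If the pool is i.i.d. from $F$, then $EV\le D(F)+\frac32\sigma/\sqrt M$.*

### 4.4 The Proposed Method

**Algorithm 2 (EIP).** Let $M=\lfloor m/3\rfloor$. In every case, each individual receives the pool record assigned to them.

1. If $n\le M$, run Algorithm 1 with pool $Y_1,\dots,Y_M$ and training records $Y_{M+1},\dots,Y_{2M-1}$. The inputs are $Z_1,\dots,Z_n,Y_{2M+1},\dots,Y_{3M-n}$. Discard the outputs for the last $M-n$ inputs.
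2. If $M<n\le m$, split both $Z_1,\dots,Z_n$ and $Y_1,\dots,Y_n$ into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Run Algorithm 1 on each nonempty part of the $Z$'s. Use the corresponding part of the $Y$'s as the pool, and take the training records from the other part of the $Y$'s.
3. If $n>m$, split the individuals into $\lceil n/m\rceil$ groups of size at most $m$. Treat each group as above, using the same hold-out sample.

**Proposition 1.** *Algorithm 2 takes $O((n+m)m^2\log(2m))$ arithmetic operations and evaluations of $c$.*

The following is our main result.

**Theorem 2.** *For every $n,m\ge1$, every $\varepsilon>0$ and every measurable $c:\mathcal Z^2\to[0,1]$, Algorithm 2 is $\varepsilon$-differentially private. For every $F$:*

*(i) each $\tilde Z_i$ has distribution exactly $F$, and $\tilde Z_1,\dots,\tilde Z_n$ are independent if $n\le m$;*

*(ii) for each $i$, with an absolute constant $C$,*
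$$
E\,c(Z_i,\tilde Z_i)\le D(F)+C\min\{1,\sigma/\sqrt m\}.
$$

By Lemma 2, the condition $n\le m$ for independence is necessary. The rate in (ii) is also sharp, even among mechanisms that preserve only the marginal law of each record.

**Theorem 3.** *(i) There are a countable space $\mathcal Z$ and a loss $c:\mathcal Z^2\to\{0,1\}$ with the following property. For all $m$ and $\varepsilon$, there is a finitely supported $F_0$ such that every $\varepsilon$-differentially private mechanism, for any $n$, that has $\tilde Z_i\sim F$ for all $F$ satisfies*
$$
E_{F_0}c(Z_i,\tilde Z_i)\ge D(F_0)+\tfrac1{80}\min\{1,\sigma/\sqrt m\}.
$$
*(ii) Let $\mathcal Z=\{0,1\}$, $c(x,y)=1\{x\ne y\}$ and $n=m$. Suppose an $\varepsilon$-differentially private mechanism has i.i.d. outputs from $F$ for all $F$. At the uniform distribution $F_0$, its average expected loss is at least $D(F_0)+\tau/\sqrt{12m}$.*

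We next protect the hold-out sample. The pool is now synthetic, and the training is private. Suppose $\mathcal Z$ has a complete separable metric $\rho\le1$, and let $W$ be the associated 1-Wasserstein distance. Assume that $c$ is 1-Lipschitz in each argument. Any Lipschitz loss with values in $[0,1]$ qualifies after the metric is rescaled and truncated. Fix a measurable map $Q$ from $\mathcal Z$ into a finite subset $\mathcal X$, and put $\Lambda=1+\log|\mathcal X|$.

**Theorem 4.** *Take any $\varepsilon$-differentially private generator that turns $\lceil m/2\rceil$ hold-out records into $n$ synthetic records, with empirical distribution $G$. There is a fully $\varepsilon$-differentially private mechanism such that, for every $F$, its output has exactly the law of the randomly shuffled synthetic sample, and*
$$
E\,c(Z_i,\tilde Z_i)\le D(F)+E\,W(G,F)+2E\rho(Z_1,Q(Z_1))+C_\varepsilon\big\{n^{-1/2}+(\Lambda/m)^{1/4}\big\}.
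$$
*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

Thus synthetic rows can be attached to individuals without changing their distribution or raising the privacy factor.

**Corollary 1.** *Let $\mathcal Z=\mathbb R^p$, let $c$ be Lipschitz, and fix a countable set $A\subset\mathbb R$. There are fully $\varepsilon$-differentially private mechanisms such that, for every $F$:*

*(i) the law $\tilde F$ of a released record does not depend on $n$ and converges weakly to $F$ as $m\to\infty$;*

*(ii) the distribution functions converge uniformly if all atoms of the marginals of $F$ lie in $A$;*

*(iii) $E\,c(Z_i,\tilde Z_i)\to D(F)$ as $n,m\to\infty$.*

*If instead $\mathcal Z$ is finite, (iii) holds for every loss, and $\mathrm{TV}(\tilde F,F)\le4|\mathcal Z|/(\varepsilon m)$. This distance is exponentially small in $m$ for each $F$ with full support.*

The knowledge of atom locations required in (ii) is also used by the continualization step of DIP.

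## Appendix

Section S1 specifies the steps of Algorithm 1 and states four auxiliary lemmas. Section S2 treats the examples. Section S3 gives the proofs, ending with those of the auxiliary lemmas, which use none of the main statements.

### S1 Technical details of the proposed method

Fix a pool. For a nonempty index set $R$, write $\langle g\rangle_R=|R|^{-1}\sum_{j\in R}g_j$. Let $V(R)$ be the value (2) for the sub-pool indexed by $R$. Operations on vectors are coordinatewise, and $c_x=(c(x,y_j))_j$.

We use two elementary inequalities. If $X\in[1/a,a]$ and $EX=1$, then $E(a-X)(X-1/a)\ge0$ gives
$$
E(X-1)^2\le(a-1)(1-1/a)=\sigma^2.\tag{3}
$$
For any bounded $S$ that is not almost surely zero, Hölder's inequality gives
$$
E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}.\tag{4}
$$
In particular, a sum of $p$ independent fair signs has $E|S|\ge\sqrt{p/3}$.

#### S1.1 Rules and their restrictions

A *weight system* on $R$ is a pair $(k,h)$, with $k$ measurable, such that
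$$
0<h_j\le k(x,j)\le ah_j\qquad\text{for all }x\text{ and all }j\in R.
$$
It remains a weight system on every subset of $R$. It is a *rule* if, in addition, $h\in[1/a,1]^R$ and $\langle k(x,\cdot)\rangle_R=1$ for all $x$. Define
$$
\ell_j=\int c(x,y_j)k(x,j)F(dx),\qquad \lambda_j=\int k(x,j)F(dx),
$$
$$
b(R)=\langle|\lambda-1|\rangle_R,\qquad d(R)=\int\big|\langle k(x,\cdot)\rangle_R-1\big|F(dx).
$$

Dividing $k(x,\cdot)$ by its sum could double the privacy factor, so we normalize differently. Put $H=\langle h\rangle_R$.

- If $H\le1\le aH$, move $k(x,\cdot)$ along a straight line until its mean over $R$ is one. Move toward $h$ if the mean is too large, and toward $ah$ if it is too small.
- Otherwise, replace $k(x,\cdot)$ by $h/H$.

Call the result $k^R(x,\cdot)$. The *restriction* to $R$ is $K_R(x,j)=k^R(x,j)/|R|$.

**Lemma S1.** *The channel $K_R$ is $\varepsilon$-private. Its expected loss is at most $\langle\ell\rangle_R+d(R)$, and $FK_R$ is within total variation distance $\{b(R)+d(R)\}/2$ of the uniform distribution on $R$. Moreover,*
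$$
V(R)\le\langle\ell\rangle_R+\tfrac32d(R)+\tfrac12b(R).\tag{5}
$$

The *defect* of a rule on $R$ is
$$
\xi=\langle\ell\rangle_R+b(R)-V(R).
$$
A rule has $d(R)=0$, so (5) implies $b(R)\le2\xi$.

#### S1.2 Learning a rule

Let $h\in[1/a,1]^R$, and let $v\in[-1,1]^R$ be a vector of prices. Given $x$, put $w=c_x+v$. Start from the vector $h$ and raise its coordinates from $h_j$ to $ah_j$, one at a time, in increasing order of $w_j$. Break ties by index. Stop when the mean reaches one, possibly partway through a coordinate. This happens because $\langle h\rangle_R\le1\le a\langle h\rangle_R$.

Call the resulting vector $k_{h,v}(x,\cdot)$, and let $u$ be the value of $w$ at the stopping coordinate. Then $k_{h,v}(x,j)=ah_j$ when $w_j<u$, and $k_{h,v}(x,j)=h_j$ when $w_j>u$. Set
$$
g_{h,v}(x)=(w-u)_+-a(u-w)_+.
$$

Let $X_1,\dots,X_T$ be the training records. If $\sigma>\sqrt T$, return $k\equiv h\equiv1$. Otherwise start from $h_1\equiv1$ and $v_1\equiv0$. For $t=1,\dots,T$, compute $\kappa_t=k_{h_t,v_t}(X_t,\cdot)$ and $g_t=g_{h_t,v_t}(X_t)$, and update
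$$
h_{t+1}=\operatorname{clip}_{[1/a,1]}(h_te^{-\eta g_t}),\qquad v_{t+1}=\operatorname{clip}_{[-1,1]}\{v_t+\eta'(\kappa_t-1)\}.
$$
The step sizes are $\eta=\sigma/(3a\sqrt T)$ and $\eta'=1/(\sigma\sqrt T)$. Return the rule
$$
k=\frac1T\sum_{t=1}^Tk_{h_t,v_t},\qquad h=\frac1T\sum_{t=1}^Th_t.
$$

**Lemma S2.** *If the training records are i.i.d. from $F$, this rule has $E\xi\le8\sigma/\sqrt T$.*

#### S1.3 Drawing without replacement

The next lemma controls both the loss during a stage and the quality of the pool left behind.

**Lemma S3.** *Fix a rule with defect $\xi$ on a set $R_0$ of size $r\ge2$. Let $q=\lfloor r/2\rfloor$ independent inputs from $F$ draw as in Algorithm 1, and let $R_t$ be the set left after $t$ draws. Then $EV(R_q)$ and the expected loss of each draw are at most*
$$
V(R_0)+43\xi+8\sigma/\sqrt r.
$$

#### S1.4 Learning a rule privately

**Lemma S4.** *Suppose the inputs lie in a finite set $\mathcal X$, and let $\Lambda=1+\log|\mathcal X|$. For every pool and every $q\ge0$, there is an $\varepsilon$-differentially private map from $q$ training records to a rule. When these records are i.i.d. from the input distribution, the rule has $E\xi\le C_\varepsilon\{\Lambda/(q+1)\}^{1/4}$.*

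### S2 Calculations for the examples

Code the bits as $\pm1$. An $\varepsilon$-private channel has $K(x,x)\le aK(-x,x)$. Summing over $x$ shows that it changes a fair bit with probability at least $1/(1+a)$. Randomized response attains this value and is invariant.

With $F$ known, DIP maps the lower value to a uniform variable on $(0,1/2)$ and adds Laplace noise of scale $1/\varepsilon$. It changes the bit if the sum exceeds $1/2$. This has probability $\int_0^{1/2}e^{-\varepsilon s}ds=(1-e^{-\varepsilon/2})/\varepsilon$. The upper value is symmetric.

For $p$ bits, condition on the hold-out sample and on the first $l-1$ coordinates of $Z_i$ and $\tilde Z_i$. The bit $Z_{il}$ is still fair, and DIP passes it through an $(\varepsilon/p)$-private channel. It is therefore changed with probability at least $1/(1+e^{\varepsilon/p})\ge1/2-\varepsilon/(4p)$.

In contrast, consider $K(x,y)=2^{-p}\{1+\tau\operatorname{sign}(x^\top y)\}$, a channel of the type used by Duchi et al. (2018). It is $\varepsilon$-private and invariant. Its loss is $1/2-\tau E|S|/(2p)$, where $S$ is a sum of $p$ fair signs. Hence $D(F)\le1/2-\tau/\sqrt{12p}$, and Theorem 2 gives the stated bound.

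### S3 Proofs

#### Proof of Lemma 1

Fix $Z_i=x$, and average the law of $\tilde Z_i$ over all other records. These are independent of $Z_i$, so the result is an $\varepsilon$-private channel $K(x,\cdot)$. It satisfies $FK=F$ and has expected loss $E\,c(Z_i,\tilde Z_i)$. ∎

#### Proof of Lemma 2

Fix $\mathbf y$. Applying Definition 1 repeatedly shows that the null sets of $\mathfrak m(\cdot\mid\mathbf z,\mathbf y)$ do not depend on $\mathbf z$.

Let $A$ be a finite set with at least two points that contains the entries of $\mathbf y$. Fix $u\in A$, and let $\nu$ be its multiplicity in $\mathbf y$. Choose $\mathbf z'$ with all entries in $A\setminus\{u\}$. For $0<t\le1/2$, let $F_t$ put mass $t$ on $u$ and spread the rest evenly over $A\setminus\{u\}$. Under $F_t$, the input $(\mathbf z',\mathbf y)$ has probability at least $\gamma t^\nu$, where $\gamma>0$ does not depend on $t$.

The outputs indexed by $I$ lie in $A$ almost surely under $F_t$. Hence they do so given this input. Let $B_u$ be the event that more than $\nu$ of them equal $u$. Since they are i.i.d. from $F_t$,
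$$
\gamma t^\nu\,\mathfrak m(B_u\mid\mathbf z',\mathbf y)\le2^{|I|}t^{\nu+1}.
$$
Letting $t\to0$ shows that $B_u$ is null. As $u\in A$ was arbitrary, the outputs form a sub-multiset of $\mathbf y$ for every $\mathbf z$.

Two different constant hold-out samples therefore give mutually singular output laws. Full differential privacy would force these laws to have the same null sets. ∎

#### Proof of Theorem 1

Let $\omega$ be the random order, and let $J_t$ be the index assigned to the $t$th input $Z_{\omega(t)}$.

**Part 1: Privacy.** Fix the pool, the training records and $\omega$. The probability of $(J_1,\dots,J_M)$ is a product of conditional probabilities. Given the earlier indices, the current set and rule are fixed. Each input thus appears in at most one factor. By Lemma S1, changing that input multiplies the factor by at most $a$. Averaging over $\omega$ proves (i).

**Part 2: Uniformity.** For i.i.d. inputs, the sequence $(Z_{\omega(t)},J_t)_{t\le M}$ is independent of $\omega$. Hence $\pi=J\circ\omega^{-1}$ is uniform, which proves (ii). For the same reason, each individual's expected loss is the average expected loss over the $M$ positions.

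**Part 3: Distortion.** Number the stages $s=0,1,\dots$, and let $r_s\ge2$ be the pool size at the start of stage $s$. The stages use $\sum_s\lfloor r_s/2\rfloor=M-1$ training records. Since $r_{s+1}-1\le(r_s-1)/2$,
$$
r_s\le2^{1-s}M,\qquad \sum_s\sqrt{r_s}\le5\sqrt M.\tag{6}
$$

Suppose the rule of stage $s$ has expected defect at most $\alpha_s$, conditionally on the earlier stages. Put $\beta_s=43\alpha_s+8\sigma/\sqrt{r_s}$. The inputs of a stage are independent of its rule and of the earlier stages, so Lemma S3 applies conditionally.

By induction, the expected value of (2) for the pool left after stage $s$ is at most $V+\beta_0+\dots+\beta_s$. The same bound holds for the expected loss of each draw in that stage. The last input has conditional expected loss equal to the value of the final one-point pool. Each $\beta_s$ is therefore charged to exactly $r_s$ inputs, and
$$
E\,c(Z_i,y_{\pi(i)})\le V+\frac1M\sum_s\big(43r_s\alpha_s+8\sigma\sqrt{r_s}\big).\tag{7}
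$$

Each stage uses fresh training records, and $\lfloor r_s/2\rfloor\ge r_s/3$. Lemma S2 thus allows $\alpha_s=14\sigma/\sqrt{r_s}$. By (6) and (7), (iii) holds with $C_0=3050$. ∎

#### Proof of Lemma 3

Let $K$ be feasible in (1). Then $K(x,\cdot)\le aF$, so $K$ has a jointly measurable density $k(x,y)$ with respect to $F$. Let $h(y)$ be the $F$-essential infimum of $k(\cdot,y)$.

Privacy and Fubini's theorem give $h(y)\le k(x,y)\le ah(y)$ for $F\otimes F$-almost all $(x,y)$. Invariance gives $\int k(x,y)F(dx)=1$ for almost all $y$, so $h(y)\in[1/a,1]$ almost everywhere. After clipping on null sets, these bounds on $h$ and $k$ hold everywhere.

Apply (5) to the weights $k(x,y_j)$ and $h(y_j)$ on the whole pool. Almost surely $b=0$. The expectation of $\langle\ell\rangle$ is the expected loss of $K$. For almost every $x$, the variables $k(x,y_j)$ are i.i.d. with mean one, so (3) gives $Ed\le\sigma/\sqrt M$. Taking the infimum over $K$ finishes the argument. ∎

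#### Proof of Proposition 1

On a pool of size $r$, evaluating $k_{h,v}(x,\cdot)$ takes one sort. A stage needs $O(r)$ evaluations for training and $O(r)$ for each of its $O(r)$ inputs. It thus costs $O(r^3\log(2r))$. By (6), one group costs $O(m^3\log(2m))$, and there are $\lceil n/m\rceil$ groups. ∎

#### Proof of Theorem 2

**Part 1: Privacy and invariance.** Each $Z_i$ is an input to one run of Algorithm 1 and is used nowhere else. Theorem 1(i) gives privacy. For the remaining claims it suffices to treat $n\le m$.

In case 1 of Algorithm 2, the inputs are i.i.d. and independent of the pool and training records. By Theorem 1(ii), $\pi$ is independent of the pool. An independent permutation of an i.i.d. sample is an i.i.d. sample.

In case 2, condition on the entire hold-out sample. The two runs use independent inputs and independent randomness, so their permutations are independent and uniform. This conditional law does not depend on the hold-out sample. The release is again an independent permutation of an i.i.d. sample, which proves (i).

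**Part 2: Distortion.** In every run, the pool, the training records and the inputs are mutually independent samples from $F$. The pool has size at least $m/9$. Theorem 1(iii) and Lemma 3 bound the excess over $D(F)$ by $3(C_0+3/2)\sigma/\sqrt m$. The excess is also at most one, so (ii) holds with $C=10^4$. ∎

#### Proof of Theorem 3

**Part 1: The example for (i).** A record is a pair $(u,S)$, consisting of a label $u\in\mathbb N$ and a finite set $S\subset\mathbb N$ of acceptable labels. Define
$$
c\big((u,S),(u',S')\big)=1\{u'\notin S\}.
$$
Under $F_0$, the label is uniform on $\{1,\dots,L\}$. Independently, $S$ contains each element of $\{1,\dots,L\}$ independently with probability $\theta=1/(1+a)$.

Consider a pool with one record for each label. Let $k((u,S),j)$ equal $(1+a)/2$ for $j\in S$, and $(1+a)/(2a)$ otherwise. Then $\lambda_j=1$ and $\ell_j=1/2$. Independence over $j$ and (3) give $d\le\sigma/\sqrt L$.

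Any private channel with a uniform output label becomes $F_0$-invariant when an independent set $S'$ is appended. This does not alter its loss. Hence (5) yields
$$
D(F_0)\le\tfrac12+\tfrac32\sigma/\sqrt L.\tag{8}
$$

**Part 2: The lower bound in (i).** Condition on every record except $Z_i$. By Lemma 2, the label of $\tilde Z_i$ comes from an $\varepsilon$-private channel $K$ supported on at most $m$ fixed labels in $\{1,\dots,L\}$. Put
$$
h_j=\inf_xK(x,j),\qquad H=\sum_jh_j,\qquad h(S)=\sum_{j\in S}h_j.
$$
The loss at $(u,S)$ is at least both $H-h(S)$ and $1-ah(S)$. Since $Eh(S)=\theta H$, the average of these two bounds has expectation $1/2$. The conditional expected loss is therefore at least
$$
\tfrac12+\tfrac12E|\Delta|,\qquad \Delta=1-H-(a-1)h(S).
$$

If $H\le1/4$, then $E\Delta\ge1-2H\ge1/2$.

Suppose $H>1/4$, and list the weights as $h_1,\dots,h_m$, padding with zeros. Let $\zeta_1,\dots,\zeta_m$ be independent differences of two independent Bernoulli$(\theta)$ variables. Their variance is $\nu=2a/(1+a)^2$. Comparing $\Delta$ with an independent copy, and then averaging over permutations of the weights, gives
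$$
E|\Delta|\ge\frac{a-1}2E\Big|\sum_jh_j\zeta_j\Big|\ge\frac{(a-1)H}{2m}E\Big|\sum_j\zeta_j\Big|.
$$
The last sum has second moment $m\nu$ and fourth moment at most $m\nu+3m^2\nu^2$. By (4), its mean absolute value is at least $\frac12\min\{m\nu,\sqrt{m\nu}\}$. Also,
$$
(a-1)\sqrt\nu\ge\frac\sigma{\sqrt2},\qquad (a-1)\nu\ge\tau=\frac\sigma{\sqrt{\sigma^2+4}}\ge\frac{\min\{1,\sigma\}}{\sqrt5}.
$$
In both cases, then, $\frac12E|\Delta|\ge\min\{1,\sigma/\sqrt m\}/(32\sqrt5)$. Since $32\sqrt5<80$, a large enough $L$ in (8) proves (i).

**Part 3: Proof of (ii).** Condition on the hold-out sample, and let $\bar y$ be its mean. Put
$$
P_x=\frac1n\sum_iP(\tilde Z_i=1\mid Z_i=x,\mathbf Y=\mathbf y).
$$
By Lemma 2, the output is a rearrangement of $\mathbf y$, so $P_0+P_1=2\bar y$. Privacy gives $P_1\le aP_0$ and $1-P_0\le a(1-P_1)$. Hence $P_1-P_0\le2\tau\min\{\bar y,1-\bar y\}$. The conditional average loss is
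$$
\tfrac12-\tfrac12(P_1-P_0)\ge\tfrac12(1-\tau)+\tau|\bar y-\tfrac12|.
$$
By Appendix S2, $D(F_0)=(1-\tau)/2$. By (4), $E|\bar Y-1/2|\ge1/\sqrt{12m}$. ∎

#### Proof of Theorem 4

Run Algorithm 1 with the synthetic sample as the pool and with inputs $Q(Z_1),\dots,Q(Z_n)$. In stage $s$, use the learner of Lemma S4 on the $Q$-images of $\lfloor2^{-s-2}m\rfloor$ unused hold-out records. This requires at most $\lfloor m/2\rfloor$ records in total, so none is shared with the generator.

**Part 1: Privacy and distribution.** Consider the transcript formed by the synthetic sample, the order, the rules and the draws. Each of the $n+m$ records enters at most one step of this transcript. That step is $\varepsilon$-differentially private given the earlier steps. The conditional laws of all other steps do not involve the record. This proves full privacy.

Part 2 of the proof of Theorem 1 applies unchanged. The permutation is uniform given the pool, which gives the stated output law.

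**Part 2: Distortion.** Let $V'$ be the value (2) for the distribution of $Q(Z_1)$. Let $K$ be feasible in (1), and compose three kernels:

1. the conditional law of $Z_1$ given $Q(Z_1)$;
2. the channel $K$;
3. a kernel into the pool indices given by an optimal coupling of $F$ and $G$, splitting mass evenly among equal pool records.

The composition is $\varepsilon$-private and has uniform output. The Lipschitz property gives
$$
V'\le D(F)+E\rho(Z_1,Q(Z_1))+W(G,F).
$$
Now use (7) with $\alpha_s=C_\varepsilon(2^{s+2}\Lambda/m)^{1/4}$. By (6), the excess over $V'$ is at most a multiple, depending only on $\varepsilon$, of $n^{-1/2}+(\Lambda/m)^{1/4}$. Replacing $Q(Z_i)$ by $Z_i$ in the loss adds at most $E\rho(Z_1,Q(Z_1))$. ∎

#### Proof of Corollary 1

**Part 1: The generator.** Let $F'$ be the law of $Q(Z_1)$, and let $m_1=\lceil m/2\rceil$. For $x\in\mathcal X$, let $N_x$ count the first $m_1$ hold-out records with image $x$. Take independent Laplace variables $e_x$ of scale $2/\varepsilon$, with average $\bar e$, and put
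$$
f_x=(N_x+e_x-\bar e)/m_1,\qquad \hat F=f_+/\|f_+\|_1.
$$
Draw $n$ independent records from $\hat F$. This is a post-processing of the noisy counts $N_x+e_x$, so it is $\varepsilon$-differentially private.

By Theorem 4, $\tilde F=E\hat F$. We have $Ef=F'$, $\sum_xf_x=1$ and $\|\hat F-f\|_1=2\sum_x(-f_x)_+$. Therefore
$$
\mathrm{TV}(\tilde F,F')\le\sum_xE(-f_x)_+\le\frac{4|\mathcal X|}{\varepsilon m},\qquad E\,\mathrm{TV}(\hat F,F')\le\sqrt{\frac{|\mathcal X|}m}+\frac{8|\mathcal X|}{\varepsilon m}.\tag{9}
$$

**Part 2: Convergence of the distribution.** Enumerate a countable dense subset of $\mathbb R$ containing $A$. Its first $r$ points cut $\mathbb R$ into $r$ singletons and $r+1$ open intervals. Let $Q$ map each cell of the product partition to a point of that cell. Let $r\to\infty$ slowly enough that $|\mathcal X|=o(m)$. Then $Q(z)\to z$ for every $z$, and (9) proves (i).

The events $\{Z\le x\}$ and $\{Q(Z)\le x\}$ can differ only if some coordinate of $Z$ shares an open cell with the same coordinate of $x$. For (ii), it thus suffices to show that the largest marginal mass of an open cell tends to zero.

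Suppose not. The partitions are finite and nested, so there is a decreasing sequence of open cells whose masses under one marginal stay above some $\delta>0$. Their intersection contains no point of the dense set, so it is a single point. That point is an atom outside $A$, a contradiction.

**Part 3: Convergence of the loss.** Let $F_n$ be the empirical distribution of $n$ independent records from $F$. Coupling records one by one gives
$$
EW(G,F)\le E\,\mathrm{TV}(\hat F,F')+E\rho(Z_1,Q(Z_1))+EW(F_n,F).
$$
All three terms tend to zero, the last because $F_n$ converges weakly almost surely and $\rho\le1$. Theorem 4 gives $\limsup E\,c(Z_i,\tilde Z_i)\le D(F)$.

Conversely, follow the channel in the proof of Lemma 1 by an optimal coupling of $\tilde F$ and $F$. This gives $D(F)\le E\,c(Z_i,\tilde Z_i)+W(\tilde F,F)$, and (iii) follows.

**Part 4: Finite spaces.** Take the discrete metric, and let $Q$ be the identity. Part 3 and (9) apply. With $t=\varepsilon/4$,
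$$
E(-f_x)_+\le(tm_1)^{-1}\,Ee^{-tN_x}\,Ee^{-t(e_x-\bar e)}.
$$
The last expectation is finite and does not depend on $m$. The preceding one equals $\{1-F(\{x\})(1-e^{-t})\}^{m_1}$, which is exponentially small when $F(\{x\})>0$. ∎

#### Proof of Lemma S1

If $H\le1\le aH$, then $h\le k^R(x,\cdot)\le ah$ for all $x$. Otherwise $k^R$ does not depend on $x$. In either case $K_R$ is $\varepsilon$-private.

For fixed $x$, the difference $k^R(x,j)-k(x,j)$ has one sign throughout $R$. This is clear in the first case. If $H>1$, then $h/H\le h\le k$. If $aH<1$, then $h/H\ge ah\ge k$. Consequently,
$$
\langle|k^R(x,\cdot)-k(x,\cdot)|\rangle_R=|\langle k(x,\cdot)\rangle_R-1|.
$$
Integrating over $x$ gives the bounds on the loss and on the total variation distance.

Finally, post-process the output using a maximal coupling of $FK_R$ with the uniform distribution. The new channel is feasible in (2). Its output differs from the old one with probability at most $\{b(R)+d(R)\}/2$. Since $0\le c\le1$, this proves (5). ∎

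#### Proof of Lemma S2

We omit the subscript $R$. The constant rule has defect at most one, so assume $\sigma\le\sqrt T$.

Let $K^*$ be feasible in (2), with expected loss $V^*$. Put $k^*=|R|K^*$ and $h_j^*=\inf_xk^*(x,j)$. Then $h^*\le k^*(x,\cdot)\le ah^*$ and $\int k^*(x,j)F(dx)=1$. It follows that $h^*\in[1/a,1]^R$.

**Part 1: One step.** Write $\kappa_t^*=k^*(X_t,\cdot)$, and let $w,u$ be as in the construction of $\kappa_t$. Considering the sign of each $w_j-u$ gives
$$
(w-u)\kappa_t=g_th_t,\qquad (w-u)\kappa_t^*\ge g_th^*.
$$
Both $\kappa_t$ and $\kappa_t^*$ have mean one, so $\langle w(\kappa_t-\kappa_t^*)\rangle\le\langle g_t(h_t-h^*)\rangle$. Since $v_t$ is independent of $X_t$, we have $E\langle v_t(\kappa_t^*-1)\rangle=0$. Hence
$$
E\langle c_{X_t}\kappa_t\rangle+E\langle v_t(\kappa_t-1)\rangle\le V^*+E\langle g_t(h_t-h^*)\rangle.\tag{10}
$$

**Part 2: The update of $h$.** Let $\Psi(s,z)=s\log(s/z)-s+z$. For $s\in[1/a,1]$, clipping $z$ to that interval does not increase $\Psi(s,z)$. Also $\Psi(s,1)\le(1-s)^2\le\sigma^2/a$.

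Since $|w_j-u|\le3$, we have $\eta g_t\ge-1$ and $h_tg_t^2\le9a\kappa_t$. Using $e^{-z}\le1-z+z^2$ for $z\ge-1$,
$$
\Psi(h^*,h_{t+1})-\Psi(h^*,h_t)\le\eta g_th^*+h_t(e^{-\eta g_t}-1)\le-\eta g_t(h_t-h^*)+9a\eta^2\kappa_t.
$$
Averaging over $j$ and summing over $t$ gives
$$
\sum_t\langle g_t(h_t-h^*)\rangle\le\frac{\sigma^2}{a\eta}+9a\eta T=6\sigma\sqrt T.\tag{11}
$$

**Part 3: The update of $v$.** By (3), $\langle(\kappa_t-1)^2\rangle\le\sigma^2$. For every $v\in[-1,1]^R$,
$$
\langle(v_{t+1}-v)^2\rangle\le\langle(v_t-v)^2\rangle-2\eta'\langle(v-v_t)(\kappa_t-1)\rangle+\eta'^2\sigma^2.
$$
This holds on every sample path. Sum over $t$ and take $v=\operatorname{sign}\sum_t(\kappa_t-1)$ to obtain
$$
\Big\langle\Big|\sum_t(\kappa_t-1)\Big|\Big\rangle\le\sum_t\langle v_t(\kappa_t-1)\rangle+\sigma\sqrt T.\tag{12}
$$

**Part 4: From the sample to the population.** The returned rule satisfies
$$
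TE\langle\ell\rangle=\sum_tE\langle c_{X_t}\kappa_t\rangle,\qquad T\lambda=\sum_tE(\kappa_t\mid X_1,\dots,X_{t-1}).
$$
Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$
E\Big\langle\Big|T\lambda-\sum_t\kappa_t\Big|\Big\rangle\le\Big\{\sum_tE\langle(\kappa_t-1)^2\rangle\Big\}^{1/2}\le\sigma\sqrt T.
$$
Together with (10)–(12), this yields $TE\{\langle\ell\rangle+b(R)\}\le TV^*+8\sigma\sqrt T$. Take the infimum over $K^*$. ∎

#### Proof of Lemma S3

**Part 1: Coupling with uniform deletion.** Given $R_0,\dots,R_t$, the next deleted index has law $FK_{R_t}$. We construct a comparison sequence $R_t^*$, starting from $R_0^*=R_0$.

At each step, draw $(J,J')$ from a maximal coupling of $FK_{R_t}$ and the uniform distribution on $R_t$. Let $\phi:R_t\to R_t^*$ be a bijection, chosen before the draw, that fixes $R_t\cap R_t^*$. Delete $J$ from $R_t$ and $\phi(J')$ from $R_t^*$.

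Then $R_t^*$ is a uniformly random subset of size $r-t$. The number $|R_t\setminus R_t^*|$ does not increase when $J=J'$, and otherwise it increases by at most one. Put $\delta_t=E|R_t\setminus R_t^*|/r$. Lemma S1 gives
$$
\delta_{t+1}\le\delta_t+\frac1{2r}E\{b(R_t)+d(R_t)\}.\tag{13}
$$

**Part 2: The recursion.** Write $\beta=b(R_0)$. For $t\le q$ we have $r-t\ge r/2$, so $b(R_t)\le2\beta$. For every $A\subset R_0$,
$$
0\le\sum_{j\in A}\ell_j\le\sum_{j\in A}\lambda_j\le|A|+r\beta.\tag{14}
$$
By (3) and the variance formula for sampling without replacement, $Ed(R_t^*)\le\sigma\sqrt{2/r}$. Also $E\langle\ell\rangle_{R_t^*}=\langle\ell\rangle_{R_0}$.

Apply (14) first to the symmetric difference of $R_t$ and $R_t^*$, and then to $R_t\setminus R_t^*$. This gives
$$
Ed(R_t)\le\sigma\sqrt{2/r}+4\delta_t+2\beta,\qquad E\langle\ell\rangle_{R_t}\le\langle\ell\rangle_{R_0}+2\delta_t+2\beta.
$$
Put $A_t=\sigma\sqrt{2/r}+4\delta_t+4\beta$. Then $E\{b(R_t)+d(R_t)\}\le A_t$, and (13) implies $A_{t+1}\le(1+2/r)A_t$. Hence $A_t\le eA_0$ for $t\le q$.

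**Part 3: Conclusion.** By Lemma S1, both $EV(R_t)$ and the expected loss of a draw from $R_t$ are at most
$$
E\langle\ell\rangle_{R_t}+\tfrac32A_t\le\langle\ell\rangle_{R_0}+2eA_0\le\langle\ell\rangle_{R_0}+22\beta+8\sigma/\sqrt r.
$$
Finally, $\langle\ell\rangle_{R_0}+\beta=V(R_0)+\xi$ and $\beta\le2\xi$. ∎

#### Proof of Lemma S4

If $q<\Lambda$, return the constant rule, whose defect is at most one. Otherwise put $T=\lceil\sqrt{q/\Lambda}\rceil$. Let $\mathcal K$ be the list of rules that the learner of Appendix S1.2 produces from all sequences in $\mathcal X^T$. This list does not depend on the training records, and $\log|\mathcal K|\le T\Lambda$.

For a rule $k$, write $\Gamma(k)=\langle\ell\rangle_R+b(R)$. By Lemma S2,
$$
\min_{k\in\mathcal K}\Gamma(k)\le V(R)+8\sigma/\sqrt T.
$$
Let $\hat\Gamma(k)$ be the same quantity under the empirical distribution of the $q$ records. Changing one record changes its first term by at most $1/q$ and its second by at most $2/q$.

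Select $k$ with probability proportional to $\exp\{-\varepsilon q\hat\Gamma(k)/6\}$. This is the exponential mechanism (McSherry and Talwar, 2007), and it is $\varepsilon$-differentially private. The selection law has entropy at most $T\Lambda$. The conditional mean of $\hat\Gamma$ under this law therefore exceeds $\min_{\mathcal K}\hat\Gamma$ by at most $6T\Lambda/(\varepsilon q)$.

For each fixed rule, (3) gives $E|\hat\Gamma(k)-\Gamma(k)|\le(1+\sigma)/\sqrt q$. By the bounded differences inequality (McDiarmid, 1989), this absolute difference is sub-Gaussian about its mean with variance proxy $9/(4q)$. Hence
$$
E\max_{k\in\mathcal K}|\hat\Gamma(k)-\Gamma(k)|\le\frac{1+\sigma}{\sqrt q}+3\sqrt{\frac{T\Lambda}{2q}}.
$$
The selected rule thus has
$$
E\xi\le\frac{8\sigma}{\sqrt T}+\frac{2(1+\sigma)}{\sqrt q}+6\sqrt{\frac{T\Lambda}{2q}}+\frac{6T\Lambda}{\varepsilon q}.
$$
Since $\sqrt{q/\Lambda}\le T\le2\sqrt{q/\Lambda}$, the right side is at most $C_\varepsilon\{\Lambda/(q+1)\}^{1/4}$. ∎
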